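# Two Lists Are Not Safely Better than One: No Free Lunch for Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A human and an algorithm each rank $n$ items, and a protocol uses the two rankings to pick one item. Donahue, Gollapudi and Kollias showed that a shortlist of two beats either agent when the agents are independent and equally accurate under Mallows noise. We ask whether any protocol, including voting and multi-round interaction, keeps such a guarantee when the shape of the noise is unknown. For every $n$, none does. In the random utility model with independent, identically distributed noise for both agents, a protocol that is never worse than one list is also never better, and we characterize these protocols exactly. Regular noise does not remove the obstacle once the two agents may have different noise laws. Under monotone likelihood ratios, the only neutral protocols that always match the *worse* agent are random dictatorships. Under Gaussian noise with unknown variances, the only neutral protocol that always matches the agents' average is a coin flip between them. The no-free-lunch theorem of Peng, Garg and Kleinberg uses adversarial dependence between the agents. Our results show that for two rankings, independence is no way out. With three identically distributed lists, the impossibility disappears.

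## 1 Introduction

We begin with an example.

> A laboratory must choose one of $n$ compounds for a trial. A chemist ranks the compounds, and so does a predictive model. Priya, who runs the laboratory, has arranged ideal conditions: the two make independent errors, neither sees the other's ranking, and their errors have the same distribution. She does not know what that distribution is. She would adopt any rule for combining the rankings, such as a shortlist, a vote or rounds of vetoes, if it sometimes beat a single ranking and never lost to one. Is there such a rule?

There are good reasons to expect one. Donahue, Gollapudi and Kollias (2024) study the rule in which the algorithm shortlists two items and the human picks between them. For independent and equally accurate agents in the Mallows model, they prove that this rule achieves *complementarity*: it finds the best item more often than either agent does. Their simulations show the same for Gaussian noise, and they name other noise models and richer forms of interaction as the next questions. The main general negative result, due to Peng, Garg and Kleinberg (2025), lets an adversary choose how the agents' predictions depend on each other. Its authors identify independence as one of two features behind successful collaboration.

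We show that Priya's rule does not exist. It is easy to find noise that defeats a particular protocol. The difficulty is to exclude all of them, since a protocol might follow one agent almost always and deviate only on a few pairs of lists where the evidence looks overwhelming. We prove that every deviation that helps under some noise law hurts under another. If the protocol always picks one of the two first choices, the harmful law can be taken arbitrarily close to a Gaussian.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 introduces interval diagrams, our main tool. Section 5 contains the main theorem, for agents with identical noise. Section 6 turns to agents with different but well-behaved noise and obtains two characterizations of random dictatorship. Section 7 shows that a third list restores a guarantee, and Section 8 concludes. Full proofs are in Appendix A.

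## 2 Related work

The notion of complementarity comes from Bansal et al. (2021). Our setting and objective are those of Donahue et al. (2024), which Song et al. (2025) extend to misaligned preferences. Both papers analyze shortlisting, whereas we quantify over all protocols. Lagziel and Lehrer (2022) show that a second stage can hurt in threshold screening, again for a specific family of procedures.

The closest result is that of Peng et al. (2025). For binary classification from calibrated probabilities, they prove that a deterministic strategy that is never worse than the least accurate agent must essentially always defer to one agent. We borrow their benchmark. Their agents report probabilities and ours report rankings, so neither theorem implies the other. However, our adversary has no control over dependence, and our protocols may randomize. In Theorem 1 the adversary chooses only the item values and one distribution on the real line. Recent conditions for complementarity by Byun and Wilder (2026) and Guo, Wu and Yiu (2026) concern the correlation between the agents' errors, which is absent here.

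In social choice, Gibbard (1977) derives random dictatorship from strategyproofness and efficiency. Our agents are truthful, and the same rule emerges from accuracy alone. Caragiannis, Procaccia and Shah (2016) study voting rules that are accurate across families of noise models as the number of voters grows. Comparing a finite group with a randomly chosen member, as in Theorem 3, follows Ben-Yashar and Paroush (2000).

## 3 Models and notation

### 3.1 Human-algorithm collaboration model

The items are $1,\dots,n$, with $n\ge3$, and one of them is best. The algorithm holds a list $\pi=(\pi_1,\dots,\pi_n)$ and the human holds a list $\rho$, each starting with the most preferred item. A *protocol* $F$ assigns to each pair $(\pi,\rho)$ a probability distribution over items, and $F_x(\pi,\rho)$ is the probability of picking $x$. We write $P_a$, $P_h$ and $P_c$ for the probabilities that $\pi_1$, $\rho_1$ and the protocol's pick are best. When $P_a=P_h$, the protocol *helps* if $P_c>P_a$ and *hurts* if $P_c<P_a$.

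A protocol is *neutral* if it commutes with relabeling the items. The *random dictatorship* with weight $\lambda\in[0,1]$ is
$$F(\pi,\rho)=\lambda\delta_{\pi_1}+(1-\lambda)\delta_{\rho_1},$$
where $\delta_x$ is the point mass at $x$.

### 3.2 Assumptions

We place no limit on communication or attention. Any interaction in which each agent acts on its own list, the messages received and independent coin flips induces a protocol. The one restriction, shared with Donahue et al. (2024), is that agents act on rankings and not on numerical scores.

The two lists are always independent given the instance, so there is no anchoring. Our negative results therefore also apply to any larger class of instances that allows anchoring.

### 3.3 Noise models

**Random utility model (RUM).** Item $i$ has value $\mu_i$, and the best item is the unique one of largest value. An agent sorts the scores $\mu_i+\xi_i$, where the $\xi_i$ are independent draws from a noise law $\nu$. We consider only instances in which ties have probability zero. The agents have *identical noise* if they share $\nu$. *Reflected exponential* noise has the log-concave density $e^t$ on $t<0$.

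At a tie-free instance, the law of the list is continuous in $\mu$ and, for weak convergence, in $\nu$. Finite Gaussian mixtures are weakly dense. Hence a protocol that hurts in some RUM with identical noise also hurts in one with distinct values and finite Gaussian mixture noise.

**Monotone agents.** Number the items from best to worst. An agent is *monotone* if it sorts independent scores whose densities have monotone likelihood ratios:
$$f_i(s)f_j(t)\ge f_i(t)f_j(s)\qquad\text{for } i<j,\ s>t.$$
Every RUM with log-concave noise is monotone. Applying a smooth increasing change of scale to all scores preserves both monotonicity and the list.

## 4 Preliminary tools: gains and interval diagrams

Define the *gain* of item $x$ by
$$G_x(\pi,\rho)=\tfrac12\big(F_x(\pi,\rho)+F_x(\rho,\pi)-\mathbf 1[\pi_1=x]-\mathbf 1[\rho_1=x]\big).$$
It is symmetric in the two lists, and $\sum_xG_x=0$. If the lists are identically distributed and $x$ is best, then $P_c-P_a=\mathbb E\,G_x$.

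**Example 1.** Take reflected exponential noise. Give the best item value $\Delta>0$ and all others value $0$, and put $a=1-e^{-\Delta}$. With probability $a$, the best item has a positive score and comes first, with the others in uniform order. Otherwise, by memorylessness, the whole list is uniform. A shortlist of length $k$ therefore has
$$P_c-P_a=\Big(a+\tfrac{(1-a)k}{n}\Big)\Big(a+\tfrac{1-a}{k}\Big)-\Big(a+\tfrac{1-a}{n}\Big)=-a(1-a)\Big(1-\tfrac1k\Big)\Big(1-\tfrac kn\Big).$$
Every length $2\le k\le n-1$ hurts, and the loss can approach $1/4$.

The same instances rule out every compromise candidate.

**Lemma 1.** *If $F$ never hurts under identical reflected exponential noise, then $F(\pi,\rho)$ is always supported on $\{\pi_1,\rho_1\}$.*

We call such a protocol *top-supported*. For it, $G_x(\pi,\rho)=0$ unless $x$ is first in exactly one of the lists. It may still use both entire lists to decide between the two first choices. To analyze this decision, we record each item's two scores and forget which agent gave which.

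**Definition 1.** A *diagram* $D$ assigns an interval $[\ell_i,u_i]$ to each item, with no endpoint shared by different items. Item $i$ is *wide* if $\ell_i<u_i$, and is a *point* otherwise. The *size* of $D$ is its number of wide items.

A random *orientation* gives $u_i$ to one agent and $\ell_i$ to the other, by an independent fair coin for each item. Let $\Gamma_x(D)$ be the expectation of $G_x$ on the resulting lists. The diagram is *null* if $\Gamma_x(D)=0$ for all $x$.

The numbers $\Gamma_x(D)$ sum to zero and depend only on the order of the endpoints. With identical noise, the two scores of each item are exchangeable, independently across items. So whenever the scores almost surely form a diagram $D$, and $x$ is best,
$$P_c-P_a=\mathbb E\,\Gamma_x(D).\tag{1}$$

**Example 2.** Let $n=3$, let items $2$ and $3$ be points with $2$ above $3$, and let the interval of item $1$ contain both. The lists are $(1,2,3)$ and $(2,3,1)$. A shortlist of two picks item $2$ in either orientation, so $\Gamma_1=-\frac12$ and $\Gamma_2=\frac12$. This helps if item $1$ is worst and was overrated once. It hurts if item $1$ is best and was underrated once.

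Averaging over orientations does not hide any gain.

**Lemma 2.** *If $F$ is top-supported and every diagram is null, then $G\equiv0$.*

## 5 No free lunch with identical noise

We can now state the main result. It does not assume neutrality.

**Theorem 1.** *For every $n$ and every protocol $F$, the following are equivalent.*

1. *$F$ hurts in no RUM with identical finite Gaussian mixture noise.*
2. *$F(\pi,\rho)+F(\rho,\pi)=\delta_{\pi_1}+\delta_{\rho_1}$ for all $\pi,\rho$.*
3. *$P_c=P_a=P_h$ whenever the two lists are independent draws from one distribution.*

Condition 2 says that if the two roles are assigned at random, the protocol becomes a fair coin flip between the first choices. In particular, any protocol that helps under identical Mallows or Gaussian noise hurts in some RUM with identical noise. The main step is the following lemma.

**Lemma 3.** *Suppose $F$ is top-supported and some diagram is not null. For every $\eta>0$, there is a RUM with identical noise in which $F$ hurts, where the noise equals $0$ with probability at least $1-\eta$ and takes at most $n$ other values.*

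*Proof sketch.* Take a non-null diagram $D$ of minimum size $m$, and an item $x$ with $\Gamma_x(D)<0$. Use the upper end of $x$ and the lower ends of all other items as true values, so that $x$ is best. Give the noise one rare jump for each wide item, of exactly the length needed to cross its interval. Outcomes with fewer than $m$ jumps contribute nothing to (1), and outcomes with more are negligible.

The obstacle is that all items share one noise law. Any item can take any jump, so many other diagrams occur at the same order as $D$. We choose $D$ lexicographically minimal and space its endpoints geometrically. We then rank the jump probabilities so that each competing diagram either contributes nothing or is much rarer than $D$. ∎

The two lemmas that produce harmful noise give a more specific conclusion.

**Corollary 1.** *Suppose $F$ helps for some pair of independent, identically distributed lists. Then either $F$ hurts under identical reflected exponential noise, or for every $\eta>0$ it hurts under an identical noise law within total variation distance $\eta$ of $N(0,1)$.*

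For three items, a single known log-concave law is already enough.

**Proposition 1.** *Let $n=3$. A neutral protocol that never hurts under identical reflected exponential noise satisfies condition 2 of Theorem 1.*

## 6 No free lunch with regular noise

The noise in Lemma 3 has rare gross errors, and one might hope to exclude these by a regularity assumption. But a human and an algorithm need not have the same noise law, even when they are equally accurate. Once we allow for this, the impossibility holds for monotone agents.

### 6.1 Monotone likelihood ratios

**Theorem 2.** *For every $n$ and every neutral protocol $F$, the following are equivalent.*

1. *$P_c\ge\min(P_a,P_h)$ for all pairs of monotone agents.*
2. *$P_c\ge P_a$ for all pairs of monotone agents with $P_a=P_h$.*
3. *$F$ is a random dictatorship.*

The proof uses a symmetry between the true order and a noisy list. For $\mu_1>\dots>\mu_k$, let $\mathbb E_\mu$ denote expectation over the list $\tau\in S_k$ produced by standard Gaussian noise.

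**Lemma 4.** *Let $u,v:S_k\to\mathbb R$.*

*(a) If $\mathbb E_\mu u=0$ for all decreasing $\mu$, then $u=0$.*

*(b) Suppose $\mathbb E_\mu u\ge0$ and $\mathbb E_\mu v\ge0$ for all decreasing $\mu$, and $u(\tau)+v(\tau^{-1})\le0$ for all $\tau$. Then $u=v=0$.*

*Proof sketch for Theorem 2.* With equally accurate agents, the protocol must follow the algorithm at least as often when only the algorithm is right as when only the human is right. We test this on an algorithm whose only mistake is to swap the two best items. Two families of humans show that the protocol follows the algorithm with a constant probability $\lambda$ whenever the human's first choice is the algorithm's second. The test then gives a lower bound of $\lambda$ on average over Gaussian lists. Exchanging the agents gives the matching upper bound for inverse lists, and Lemma 4 forces equality everywhere. ∎

### 6.2 Gaussian noise

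Finally, suppose both agents are known to be Gaussian, as in the simulations of Donahue et al. (2024), but their variances are unknown. Then no neutral protocol uniformly improves on a random dictatorship.

**Theorem 3.** *Fix $\lambda\in[0,1]$. A neutral protocol satisfies $P_c\ge\lambda P_a+(1-\lambda)P_h$ for all values and all pairs of Gaussian noise variances if and only if it is the random dictatorship with weight $\lambda$.*

Thus only the coin flip always matches the agents' average. No neutral protocol always matches the better agent, since it would have to be the dictatorship for both $\lambda=0$ and $\lambda=1$.

## 7 A third list

Theorem 1 is specific to two lists. The next observation uses the standard formula for three-sample plurality (see Becchetti et al., 2017).

**Proposition 2.** *Consider three independent agents in a RUM with identical noise that has an everywhere positive density. Plurality over their first choices, with ties broken uniformly, is strictly more accurate than one agent.*

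So for Gaussian mixture noise of unknown shape, exactly three lists are needed to improve safely on one, whatever the number of items.

## 8 Discussion and future work

Independence and equal accuracy do not guarantee complementarity, however the interaction is designed. A guarantee for two rankings has to draw on knowledge of the noise or the values, or on information beyond the rankings. The distributional assumption in the theorem of Donahue et al. (2024) therefore cannot be removed by moving to a richer protocol.

Our results concern exact guarantees. The loss is large in Example 1, but the loss produced by Lemma 3 can be very small, and we have not determined the best tradeoff between possible gain and worst-case loss. Two other questions remain open. One is whether Theorem 1 holds for identical log-concave noise when $n\ge4$. The other is whether it holds for protocols that see numerical scores.

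## A Proofs

### Proof of Lemma 1

In Example 1 with best item $x$, a list $\pi$ has probability $C(1+\beta\mathbf 1[\pi_1=x])$, where $C,\beta>0$ do not depend on $x$. Summing $\mathbb E\,G_x\ge0$ over the $n$ choices of best item gives
$$\sum_{\pi,\rho}\sum_x(1+\beta\mathbf 1[\pi_1=x])(1+\beta\mathbf 1[\rho_1=x])\,G_x(\pi,\rho)\ge0.$$
Put
$$s(\pi,\rho)=\sum_{x\notin\{\pi_1,\rho_1\}}\tfrac12\big(F_x(\pi,\rho)+F_x(\rho,\pi)\big)\ge0.$$
Since $\sum_xG_x=0$, the inner sum is $-\beta s$ if $\pi_1\ne\rho_1$, and $-(2\beta+\beta^2)s$ otherwise. Hence $s\equiv0$. ∎

### Proof of Lemma 2

Suppose $G\not\equiv0$. By symmetry there are $x,\pi,\rho$ with $G_x(\pi,\rho)\ne0$ and $\pi_1=x\ne\rho_1$. Choose them with $x$ as late in $\rho$ as possible. Write $\rho=(B,x,C)$, where $B$ is nonempty. Form a diagram $D$ by placing $2n$ scores from top to bottom as follows:

1. the human's scores for $B$, in the order of $\rho$;
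2. all of the algorithm's scores, in the order of $\pi$;
3. the human's scores for $x$ and $C$, in the order of $\rho$.

Consider an orientation in which $x$ is first in the algorithm's list. The algorithm must receive the lower end of every item in $B$. These ends lie above $\ell_x$, so it must also receive $u_x$. If any item of $C$ gives its upper end to the human, then $x$ appears later in the human's list than in $\rho$, and $G_x=0$ by our choice.

So the only such orientation that contributes is the original one. The same holds with the agents exchanged. Hence $\Gamma_x(D)=2^{1-n}G_x(\pi,\rho)\ne0$, a contradiction. ∎

### Proof of Lemma 3

**Step 1: an extremal diagram.** The *word* of a diagram lists its endpoints from bottom to top. We write $\mathsf L$ for the lower end of a wide item, $\mathsf U$ for its upper end, and $\bullet$ for a point. Words are compared lexicographically, with
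$$\mathsf U<\bullet<\mathsf L.$$

Let $m$ be the least size of a non-null diagram. Diagrams of size zero give identical lists, so $m\ge1$. Among non-null diagrams of size $m$, let $D$ have the least word. Choose $x$ with $\Gamma_x(D)<0$. Since $x$ comes first in some list under some orientation, $u_x>\ell_i$ for all $i\ne x$.

If $x$ is wide, write the word of $D$ from $\ell_x$ upward as
$$\mathsf L^{c+1}\,\bullet^b\,\mathsf E\cdots,\tag{2}$$
with first $c\ge0$ and then $b\ge0$ maximal. The letter $\mathsf E\in\{\mathsf L,\mathsf U\}$ exists because $u_x$ is still to come, and $\mathsf E=\mathsf U$ if $b=0$. Let $y_1,\dots,y_c$ own the $c$ lower ends after $\ell_x$, and let $z_1,\dots,z_b$ be the points, both in increasing order. We may assume:
$$\text{if }\mathsf E\text{ is the letter of }u_x,\text{ then }c=0.\tag{3}$$

To see this, suppose $\mathsf E$ is the letter of $u_x$ and $c\ge1$. Every $u_{y_i}$ then lies above $u_x$. So $x$ can be first only in a list that receives $u_x$ and all the $\ell_{y_i}$, and $\ell_x$ goes to the other list.

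- If $b=0$, raising $\ell_x$ to $u_x$ does not change that other list. Let $D^\circ$ be $D$ with $x$ replaced by the point $u_x$. In $D^\circ$ too, $x$ is first only in a list that receives all the $\ell_{y_i}$. Hence $\Gamma_x(D)=\frac12\Gamma_x(D^\circ)$, which is zero by the minimality of $m$. This is a contradiction.
- If $b\ge1$, move $\ell_x$ to just above $\ell_{y_c}$. It stays below $z_1$, so the orientations in which $x$ comes first are unchanged, and so are their lists. The move preserves $\Gamma_x$, the size and the word, and it makes $c=0$.

**Step 2: the instance.** Place the $s$-th highest endpoint of $D$ at $-10^s$, for $s=1,\dots,n+m$. Set $\mu_x=u_x$ and $\mu_i=\ell_i$ for $i\ne x$, so that $x$ is best.

From now on, "wide" and "point" refer to $D$. Each wide item owns a *jump*. For $j\ne x$ it is the *rise* $d_j=u_j-\ell_j$. If $x$ is wide, it owns the *fall* $d_x=\ell_x-u_x$. The noise equals $d_j$ with probability $\varepsilon w_j$ and is $0$ otherwise. The weights $w_j>0$ will be chosen below.

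Different items never receive equal scores. This is clear if they receive the same noise value. Otherwise one of them takes a jump $d_j$ that the other does not. The difference of their scores is then a combination of distinct powers of $10$, with integer coefficients of absolute value at most $2$. The endpoint of $j$ other than $\mu_j$ has coefficient $\pm1$, so the difference is nonzero.

An *assignment* $\alpha$ selects $m$ distinct items and gives each a jump, with repetitions allowed. Let $N_j(\alpha)$ count the uses of $d_j$. Let $D_\alpha$ be the diagram in which an item $v$ with jump $d$ has endpoints $\mu_v$ and $\mu_v+d$, and each unselected item sits at its value.

Outcomes in which fewer than $m$ items jump give null diagrams. Outcomes with more than $m$ jumps have probability $O(\varepsilon^{m+1})$. So (1) gives
$$P_c-P_a=(2\varepsilon)^m\sum_\alpha\Gamma_x(D_\alpha)\prod_jw_j^{N_j(\alpha)}+O(\varepsilon^{m+1}).\tag{4}$$

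Call $\alpha$ *live* if $\Gamma_x(D_\alpha)\ne0$. For live $\alpha$, the word of $D_\alpha$ is at least the word of $D$. The assignment $\alpha^*$ that gives every wide item its own jump has $D_{\alpha^*}=D$, and is live.

**Step 3: the words of live assignments.** The *site* of the position $-10^s$ is the interval $[-1.1\cdot10^s,-0.9\cdot10^s]$. Sites are disjoint. We have $0.9|\ell_j|\le|d_j|<|\ell_j|$, so there are four possibilities when item $v$ takes $d_j$.

- If $\mu_v<\ell_j$, it lands in the site of $\mu_v$.
- If $j\ne x$ and $v=j$, it lands at $u_j$.
- If $j\ne x$ and $\mu_v>\ell_j$, it lands at a positive number, above all sites.
- If $j=x$ and $\mu_v>\ell_x$, it lands at $\ell_x+\mu_v-u_x$, in the site of $\ell_x$.

In particular, the site of $\mu_v$ contains endpoints of $v$ only. In the first case, the interval of $v$ can therefore be shrunk to a point without changing any list. This leaves a diagram of size $m-1$, so $\alpha$ is not live. Hence in a live assignment,
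$$v\text{ can take }d_j\text{ only if }\ell_j\le\mu_v,\tag{5}$$
and the word of $D_\alpha$ can be read site by site:

| Site | Contents |
|---|---|
| $\mu_v$ | $\mathsf L$ if $v$ rises, $\mathsf U$ if $v$ falls, $\bullet$ otherwise |
| $u_j$, for wide $j\ne x$ | $\mathsf U$ if $j$ takes its own jump, empty otherwise |
| $\ell_x$, if $x$ is wide | $N_x$ copies of $\mathsf L$ |

Any remaining letters come after all the sites.

Call a wide item $j\ne x$ *settled* if $N_j=1$ and $j$ takes $d_j$. Call $x$, if wide, settled if $N_x=1$.

*Claim.* Let $\alpha$ be live, and suppose every wide item with lower end below a given site is settled. Then $D_\alpha$ and $D$ have the same contents at all lower sites. If all wide items are settled, then $\alpha=\alpha^*$.

Each of the lower sites holds exactly one letter. The letter agrees with $D$ at the ends of wide items $j\ne x$, and at $\ell_x$ if $x$ is wide. Any other item whose value lies in this range cannot rise, because each rise allowed by (5) is used only by its owner. So a point shows $\bullet$ or $\mathsf U$. If $x$ is wide and $\mu_x$ is in the range, its site shows $\mathsf U$ unless the fall is taken by a point, which necessarily has a lower value.

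The first disagreement would therefore be a $\mathsf U$ in place of a $\bullet$, which would make the word too small. If all wide items are settled, the same argument applies to all sites. It shows that $x$ itself takes the fall, if there is one. This proves the claim.

**Step 4: isolating $\alpha^*$.** We maintain a set $\mathcal A\ni\alpha^*$, initially the set of all live assignments. To *impose* a sum $M$ of distinct counts $N_j$ means to verify that $M(\alpha)\ge M(\alpha^*)$ throughout $\mathcal A$, and then to discard the assignments with strict inequality. We process the wide items in increasing order of lower end, so that all processed items are settled throughout $\mathcal A$.

*The next item is $j\ne x$.* By the claim, the words agree below $\ell_j$. There $D$ has the largest letter $\mathsf L$, so $j$ must rise. By (5), and since the earlier items are settled, it takes $d_j$. Thus $N_j\ge1$, and imposing $N_j$ settles $j$.

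*The next item is $x$.* We process $x,y_1,\dots,y_c$ together. Write $f=N_x$. The words agree below $\ell_x$. From there, the word of $D_\alpha$ consists of $\mathsf L^f$, then the letters of $y_1,\dots,y_c,z_1,\dots,z_b$, then the contents of the site of $\mathsf E$, and so on. It must be at least (2), so it begins with $\mathsf L^{c+1}$. Therefore
$$y_i\text{ rises for every }i\le\min(c,\ c+1-f).\tag{6}$$
By (5), the only rises available to these $c+b$ items are $d_{y_1},\dots,d_{y_c}$, and $y_i$ can use only the first $i$ of them.

If $b\ge1$, we first impose
$$T=f+N_{y_1}+\dots+N_{y_c}.$$
This is valid: each of the first $c+1$ letters comes from a fall or from a rise of one of $y_1,\dots,y_c,z_1$, so $T\ge c+1$. Once $T=c+1$, no later letter of a $y_i$ or $z_i$ is $\mathsf L$.

We now arrange that $f\le1$.

*Case $\mathsf E=\mathsf L$.* Here $b\ge1$. If $f\ge2$, the initial $\mathsf L^{c+1}$ is followed by $f-1+b\ge b+1$ letters from $\{\mathsf U,\bullet\}$. This is smaller than (2). So $f\le1$.

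*Case $\mathsf E=\mathsf U$.* If $\mathsf E$ is the upper end of some $y_i$, put $t=i-1$. Otherwise put $t=0$. Define
$$S=f+N_{y_1}+\dots+N_{y_t}.$$
We show that $S\ge t+1$, with strict inequality if $f\ge2$.

- Suppose $f=1$. Then $y_1,\dots,y_t$ rise by (6), so $S\ge t+1$.
- Suppose $f\ge2$. If $t=0$, then $S\ge2$. If $t\ge1$, then $t\le c-1$, and by (6) every $y_i$ with $i\le t+2-f$ rises. These indices are at most $t$, so $S\ge t+2$.
- Suppose $f=0$ and $c=0$. Then $b=0$, since otherwise $f=T=1$. The site of $\mathsf E$ is either the upper end of a settled item, which holds $\mathsf U$, or the site of $\mu_x$, where no rise is available. In neither case does the word continue with $\mathsf L$. So this does not occur.
- Suppose $f=0$ and $c\ge1$. By (3), $\mathsf E$ is the upper end of some $j\ne x$, which is either settled or one of the $y_i$. If $j$ takes its own jump, the word continues $\mathsf L^c\mathsf U$ when $b=0$, and $\mathsf L^{c+1}\bullet^{b-1}\mathsf U$ when $b\ge1$. Both are smaller than (2). So $j=y_{t+1}$, and it does not take its own jump. By (6), all of $y_1,\dots,y_{t+1}$ rise, and they use only $d_{y_1},\dots,d_{y_t}$. Hence $S\ge t+1$.

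We impose $S$, after which $f\le1$.

In both cases, (6) now shows that every $y_i$ rises. Item $y_1$ must take its own jump, so imposing $N_{y_1}$ settles it. Then $y_2$ must take its own jump, and we continue up to $y_c$. Finally, $T=c+1$ or $S=t+1$ gives $f=1$, which settles $x$.

When all wide items have been processed, the claim gives $\mathcal A=\{\alpha^*\}$.

**Step 5: choosing the weights.** Let $M_1,\dots,M_R$ be the imposed sums, in order. Each takes values in $\{0,\dots,m\}$. So $\alpha^*$ is the unique live minimizer of
$$\sum_{r=1}^R(m+1)^{R-r}M_r=\sum_j\gamma_jN_j,$$
where this identity defines the $\gamma_j$. Put $w_j=\theta^{\gamma_j}$. For small $\theta>0$, the term of $\alpha^*$ dominates the sum in (4), so that sum is negative. Fix such a $\theta$. Then $P_c<P_a$ for all sufficiently small $\varepsilon$. ∎

### Proofs of Theorem 1 and Corollary 1

Assume condition 1. By the approximation in Section 3.3, $F$ hurts in no tie-free RUM with identical noise. By Lemma 1 it is top-supported, and by Lemma 3 every diagram is null. Lemma 2 gives $G\equiv0$, which is condition 2. Condition 2 implies condition 3 because $P_c-P_a=\mathbb E\,G_x$. Condition 3 clearly implies condition 1.

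In the corollary, $G\not\equiv0$. If $F$ never hurts under reflected exponential noise, Lemmas 1 and 2 show that Lemma 3 applies. Convolve the resulting noise with $N(0,\sigma^2)$, with $\sigma$ small enough that $F$ still hurts. Then divide all values and noise terms by $\sigma$. The new law is a mixture with weight at least $1-\eta$ on $N(0,1)$. ∎

### Proof of Proposition 1

By Lemma 1, $F$ is top-supported. Up to relabeling, the pairs with different first choices are $(123,\tau)$ for $\tau\in\{213,321,312,231\}$.

For the first two, a relabeling exchanges the two lists. The two first choices then have equal gains, which sum to zero and so vanish. The last two pairs are relabelings of each other with the agents exchanged, so $G_1(123,312)=-G_1(123,231)$. Call this number $\gamma$.

Let $\mu_1>\mu_2>\mu_3$, and write $Q_\tau$ for the probability of the list $\tau$. Then
$$P_c-P_a=2\gamma\big[Q_{123}(Q_{312}-Q_{231})+Q_{132}(Q_{213}-Q_{321})\big].$$
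Put $a=1-e^{\mu_2-\mu_1}$ and $b=1-e^{\mu_3-\mu_2}$. Memorylessness gives
$$Q_{231}-Q_{312}=\tfrac{(1-a)b(1-b)}2,\qquad Q_{213}-Q_{321}=\tfrac{(1-a)b}2,$$
$$Q_{123}=\tfrac{a(1+b)}2+(1-a)\Big(\tfrac b2+\tfrac{(1-b)^2}6\Big),\qquad Q_{132}=\tfrac{a(1-b)}2+(1-a)\Big(\tfrac{b(1-b)}2+\tfrac{(1-b)^2}6\Big).$$
Therefore
$$P_c-P_a=\tfrac\gamma6(1-a)\,b^2(1-b)\big[(1-a)(1-b)-3a\big].$$
The last factor takes both signs on $(0,1)^2$, so $\gamma=0$. ∎

### Proof of Lemma 4

(a) The map $\mu\mapsto\mathbb E_\mu u$ is defined on all of $\mathbb R^k$. It is the Gaussian convolution of a bounded function, so it is real analytic. It vanishes on an open set, and hence everywhere. Spreading the coordinates of $\mu$ far apart in the order $\tau$ gives $u(\tau)=0$.

(b) Draw $k$ independent standard normal values and sort them to obtain $\mu$. Then $\tau_i$ is the rank by value of the item with the $i$-th highest score. Before sorting, the pairs $(\text{value},\ \text{score}/\sqrt2)$ are independent, and their law is unchanged by exchanging the two coordinates. This exchange inverts $\tau$, so $\tau$ and $\tau^{-1}$ have the same law.

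The average of $\mathbb E_\mu u+\mathbb E_\mu v$ over $\mu$ therefore equals $\mathbb E[u(\tau)+v(\tau^{-1})]\le0$. Both terms are continuous and nonnegative, and $\mu$ has positive density on the decreasing vectors. So both terms vanish identically, and (a) applies. ∎

### Proof of Theorem 2

Clearly $3\Rightarrow1\Rightarrow2$. Assume condition 2. The agents in Lemma 1 are monotone, so $F$ is top-supported.

For $\tau_1\ne1$, let $p(\tau)=F_1(\mathrm{id},\tau)$. By neutrality, when the first choices differ, the protocol follows the algorithm with probability $p(\pi^{-1}\rho)$. We must show that $p$ is constant. Exchanging the agents preserves condition 2 and replaces $p$ by
$$p^*(\tau)=1-p(\tau^{-1}).$$

The *pattern* of a sequence of distinct integers is the permutation with the same relative order. We apply functions on permutations to sequences through their patterns, and write $\tau\setminus A$ for $\tau$ with the entries in $A$ deleted. For $\sigma\in S_{n-1}$, let $r(\sigma)=p(\tau)$, where $\tau_1=2$ and $(\tau_2,\dots,\tau_n)$ has pattern $\sigma$. Let $\psi$ be the uniform density on $(1,2)$, and call a score in that interval *high*.

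**Step 0: a test inequality.** We claim that for the list $\tau$ of any monotone agent with positive error probability,
$$\mathbb E[p(\tau)\mid\tau_1\ne1]\ \ge\ \mathbb E\,r(\tau\setminus\{1\}).\tag{7}$$
When $P_a=P_h\in(0,1)$, independence gives
$$P_c-P_a=P_a(1-P_a)\Big(\mathbb E[p(\pi^{-1}\rho)\mid\pi_1=1\ne\rho_1]-\mathbb E[p(\pi^{-1}\rho)\mid\rho_1=1\ne\pi_1]\Big).$$

Rescale the given agent's scores into $(0,1)$. Let the human be this agent with $f_1$ replaced by $\eta f_1+(1-\eta)\psi$, which is still monotone. Its error probability $e$ is below $1/2$ for small $\eta$.

Let the algorithm score item $2$ uniformly on $(0,1)$ and items $3,\dots,n$ on successively lower disjoint intervals. It scores item $1$ uniformly on $(0,1)$ with probability $2e$, and from $\psi$ otherwise. This agent is monotone. Its list is $(2,1,3,\dots,n)$ with probability $e$, and the identity otherwise.

The first conditional expectation above is the left side of (7). As $\eta\to0$, the human's list conditioned on being right converges in law to $\tau$ with item $1$ moved to the front. So the second conditional expectation converges to the right side of (7). This proves (7).

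**Step 1: when one first choice is the other agent's second.** Let $\sigma$ be a Gaussian list of the items $2,\dots,n$ with decreasing means. Let $g_2,\dots,g_n$ be the score densities, rescaled into $(0,1)$. Let $\sigma^+$ be $\sigma$ with item $2$ moved to the front, and put $R_0=\mathbb E\,r(\sigma)$ and $R_1=\mathbb E\,r(\sigma^+)$.

Take $f_2=(1-\eta)\psi+\eta g_2$, and $f_i=g_i$ for $i\ge3$. The right side of (7) is $R_1+\eta(R_0-R_1)$. We use two monotone choices of $f_1$.

- If $f_1=\psi$, every wrong list starts with $2,1$, and the left side of (7) is $R_1$. Hence $R_0\le R_1$.
- If $f_1=f_2$, an error with both items high has probability $(1-\eta)^2/2$, and on it $p$ has mean $R_1$. An error with only item $2$ high has probability $\eta(1-\eta)$, and on it $p$ has mean $R_0$. Other errors have probability $O(\eta^2)$. The left side is thus $R_1+2\eta(R_0-R_1)+O(\eta^2)$. Hence $R_0\ge R_1$.

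By Lemma 4(a), $r(\sigma)=r(\sigma^+)$ for all $\sigma$. So there is a function $q$ on $S_{n-2}$ with
$$p(\tau)=q(\tau\setminus\{1,2\})\qquad\text{if }\tau_1=2.\tag{8}$$
In particular, the right side of (7) equals $\mathbb E\,q(\tau\setminus\{1,2\})$.

The same argument gives a function $q^*$ for $p^*$. If $\tau_2=1$, then $\tau^{-1}$ starts with $2$, and the pattern of $\tau^{-1}\setminus\{1,2\}$ is the inverse of the pattern of $(\tau_3,\dots,\tau_n)$. So $p(\tau)$ depends only on the latter pattern. Comparing with (8) on lists that start with $2,1$ gives $q^*(\sigma)=1-q(\sigma^{-1})$, and
$$p(\tau)=q(\tau_3,\dots,\tau_n)\qquad\text{if }\tau_2=1.\tag{9}$$

**Step 2: $q$ is constant.** Let $k=n-2$. There is nothing to prove if $k=1$. Let $g_1,\dots,g_k$ be monotone densities on $(0,1)$ with bounded ratios. Let $V_j$ be the mean of $q$ on a list of $k$ items whose densities are $j$ copies of $g_1$ followed by $g_{j+1},\dots,g_k$. We show that $V_j\ge V_{j-1}$ for $2\le j\le k$.

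Put $\kappa=\inf g_j/g_1>0$, and define an agent by
$$f_1=\psi,\qquad f_2=\dots=f_{j+1}\propto g_1+\eta\psi,\qquad f_{j+2}\propto g_j+\kappa\eta\psi,\qquad f_{i+2}=g_i\quad(i>j).$$
The choice of $\kappa$ makes this agent monotone.

Condition on an error and let $\eta\to0$. In the limit, exactly one item other than item $1$ is high, and the list starts with that item followed by item $1$. The high item is $j+2$ with probability $\kappa/(j+\kappa)$, and is otherwise one of $2,\dots,j+1$. By (9), inequality (7) becomes
$$\frac{jV_{j-1}+\kappa V_j}{j+\kappa}\ge V_{j-1}.$$
Thus $V_1\le V_k=\bar q$, where $\bar q$ is the uniform average of $q$.

Apply this to Gaussians conditioned on a common bounded interval, and let the interval grow. We obtain $\mathbb E_\mu[\bar q-q(\sigma)]\ge0$ for all decreasing $\mu$. The same bound for $q^*$ reads $\mathbb E_\mu[q(\sigma^{-1})-\bar q]\ge0$. By Lemma 4(b), $q$ is a constant $\lambda$, and so $q^*=1-\lambda$.

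**Step 3: $p$ is constant.** Put
$$u(\tau)=(p(\tau)-\lambda)\mathbf 1[\tau_1\ne1],\qquad v(\tau)=(p^*(\tau)-1+\lambda)\mathbf 1[\tau_1\ne1].$$
Applying (7) to Gaussian agents, for $p$ and for $p^*$, gives $\mathbb E_\mu u\ge0$ and $\mathbb E_\mu v\ge0$. Also $u(\tau)+v(\tau^{-1})=0$. By Lemma 4(b), $p\equiv\lambda$. ∎

### Proof of Theorem 3

The random dictatorship attains equality. Conversely, suppose $F$ satisfies the inequality, and put
$$u(\tau)=F_1(\mathrm{id},\tau)-\lambda-(1-\lambda)\mathbf 1[\tau_1=1],$$
$$v(\tau)=F_1(\tau,\mathrm{id})-(1-\lambda)-\lambda\mathbf 1[\tau_1=1].$$
Fix one agent's variance at $1$ and let the other's tend to $0$. The two ways of doing this give $\mathbb E_\mu u\ge0$ and $\mathbb E_\mu v\ge0$ for all decreasing $\mu$.

By neutrality, $F_1(\tau^{-1},\mathrm{id})=F_{\tau_1}(\mathrm{id},\tau)$. So
$$u(\tau)+v(\tau^{-1})=\begin{cases}F_1(\mathrm{id},\tau)+F_{\tau_1}(\mathrm{id},\tau)-1&\text{if }\tau_1\ne1,\\[2pt] 2F_1(\mathrm{id},\tau)-2&\text{if }\tau_1=1.\end{cases}$$
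Both expressions are at most $0$. Lemma 4(b) gives $u=v=0$, which says that $F$ is the random dictatorship with weight $\lambda$. ∎

### Proof of Proposition 2

Let item $1$ be best, and let $p_j$ be the probability that an agent ranks $j$ first. For $j\ne1$, exchanging $\xi_1$ and $\xi_j$ maps the event that $j$ is first into the event that $1$ is first and $\xi_1>\xi_j$. Item $1$ also comes first with $\xi_1<\xi_j$ with positive probability. Hence $p_1>p_j>0$.

Plurality picks item $1$ with probability
$$p_1^3+3p_1^2(1-p_1)+p_1\Big((1-p_1)^2-\sum_{j\ne1}p_j^2\Big)=p_1+p_1\sum_jp_j(p_1-p_j)>p_1.\qquad∎$$
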